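# The successive difference-of-convex method for two-stage conic programs with general distributions and non-Lipschitz recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wang proved that the accumulation points of their successive difference-of-convex (SDC) method are KKT points of a two-stage nonconvex nonsmooth stochastic conic program. Their theorem requires finitely many scenarios and continuous regularizers. We prove it for arbitrary compactly supported distributions, with the method run on a growing sample. The regularizers may be discontinuous functions such as the $\ell_0$-norm or the rank of an affine map, and the second-stage cost may depend on the first-stage decision. We then treat non-Lipschitz recourse for which the scenario-wise basic qualification fails. Here the KKT points of the sampled problems can accumulate anywhere. We show that SDC still finds KKT points of the true problem if the second-stage regularizer is continuous and semialgebraic, the right-hand side has a bounded density, and the sample size is at least of order $\rho^{-1/2}$, where $\rho$ is the Moreau parameter. The exponent $1/2$ is optimal.

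**Keywords:** Two-stage stochastic conic program, Difference-of-convex method, Non-Lipschitz optimization, Sample average approximation

**MSC Classification:** 90C15, 90C26, 49J53

## 1 Introduction

Let $\xi$ be a random vector whose law $\mu$ has compact support $\Xi$. The law may be discrete, continuous or mixed. Given the affine maps
$$w_1(x)=U_1x+u_1,\qquad w_\xi(x,y)=U_\xi y+V_\xi x+u_\xi,$$
we study the problem
$$\begin{aligned}\min_x\ \ &c(x)+P_1(w_1(x))+\mathbb E[\vartheta(x,\xi)]\\ \text{s.t.}\ \ &G_1(x):=(Ax-a;\,Bx-b)\in\mathcal K_1,\end{aligned}\tag{1a}$$
in which $\vartheta(x,\xi)$ denotes the optimal value of
$$\begin{aligned}\min_y\ \ &q_\xi(x,y)+P_2(w_\xi(x,y))\\ \text{s.t.}\ \ &G_\xi(x,y):=(A_{1,\xi}y+A_{2,\xi}x-d_\xi;\,W_\xi y+T_\xi x-h_\xi)\in\mathcal K_2.\end{aligned}\tag{1b}$$
Here $\mathcal K_j=\{0\}\times(-C_j)$, where $C_j$ is a closed convex cone with nonempty interior. Any block of constraints may be absent. We write $X$ and $Y(x,\xi)$ for the two feasible sets, and
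$$\mathcal D:=\{x:\ Y(x,\xi)\ne\emptyset\ \text{ for all }\xi\in\Xi\}$$
for the induced feasible set. The following assumptions are always in force.

- **B1.** $P_1$ and $P_2$ are real-valued, lower semicontinuous (lsc), bounded below and bounded on bounded sets. Their proximal mappings are available.
- **B2.** $c$ and $q_\xi$ are convex and continuously differentiable. Both $q_\xi(x,y)$ and its gradient are continuous in $(\xi,x,y)$, and all matrices and vectors are continuous in $\xi$.
- **B3.** $X$ and the sets $Y(x,\xi)$ are bounded.
- **B4.** There are $\mathring x\in X$ and points $\mathring y_\xi\in Y(\mathring x,\xi)$, $\xi\in\Xi$, at which the conic constraints hold strictly. Each $A_{1,\xi}$ has full row rank.

Zhang and Wang [22] introduced this model for finite $\Xi$, with a second-stage cost that does not involve $x$. Building on Liu, Pong and Takeda [14], they replace the nonsmooth terms by Moreau envelopes with parameter $\rho_t\downarrow0$. The resulting convex subproblems are monotone stochastic variational inequalities (SVIs), which they solve by the progressive hedging method (PHM) [16]. Their main result [22, Theorem 5] states that accumulation points are KKT points if the regularizers are continuous (their assumption A10) and two qualification conditions hold (A7 and A11). They treat discontinuous regularizers only in the coordinatewise separable case, and leave second-stage costs depending on $x$ as future work. The single-loop method of Zhang, Marumo, Pong and Takeda [23] and the augmented Lagrangian method of De Marchi et al. [7] also concern finite-dimensional problems. Their stationarity results use continuity on the domain or convergence of function values.

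Infinitely many scenarios are usually handled by sampling. Ralph and Xu [15] studied the convergence of sampled KKT points when the second stage is a nonconvex nonlinear program. Chen, Shapiro and Sun [5] studied two-stage generalized equations without relatively complete recourse, and Xu and Ye [21] studied one-stage programs with equilibrium constraints. Li and Cui [13] combined sampling with a partial Moreau envelope under Lipschitz assumptions on the recourse. Laws of large numbers for subdifferentials of Lipschitz integrands are found in [19] and in the recent papers [12, 20]. Sampling and smoothing have also been combined for chance constraints [6].

To our knowledge, none of this work covers recourse with penalties such as $\sum_j|y_j|^p$, $0<p<1$, when the value function is not Lipschitz. In that case the usual consistency statement is false. In Sect. 5 we give a problem on $[0,1]$ whose only KKT point is $0$, although the KKT points of its sampled versions become dense in $[0,1]$. Thus one cannot apply [22] to each sample and then pass to the limit.

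In this paper the sample size $K_t$ grows while $\rho_t$ decreases. Our main result, Theorem 2, shows that almost surely the accumulation points of SDC are KKT points of (1) itself. The KKT system uses limiting subdifferentials, a nonrandomized recourse policy and integrable multipliers. Relatively complete recourse is not assumed. Under a qualification condition on the first stage, the theorem covers two regimes.

- If the basic qualification holds in every scenario, then $\mu$ is arbitrary and $K_t$ may grow at any rate. This regime contains [22, Theorem 5]. It also weakens A10 enough to admit the $\ell_0$-norm and the rank of affine maps.
- If $P_2$ is continuous and semialgebraic and the right-hand side has a bounded density, then the scenario-wise qualification may fail, provided $\inf_tK_t\sqrt{\rho_t}>0$. For the $\ell_p$ penalty above with rational $p$, no second-stage qualification beyond B4 is needed.

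The second regime is the main contribution. It rests on an integrable majorant for all approximate second-stage multipliers, valid for all $\rho$ at once (Lemma 6).

Sect. 2 collects the tools. Sect. 3 defines exact and approximate KKT points. Sect. 4 presents the method and proves convergence. Sect. 5 applies the result to sparse recourse and shows that it is sharp.

## 2 Notation and preliminaries

We write $(g_1;g_2)$ for stacked column vectors, $\mathcal K^\circ$ for a polar cone, $\Pi_S$ for the projection onto $S$, and $\mathbb E[f;\mathcal A]$ for $\mathbb E[f1_{\mathcal A}]$. The letter $C$ denotes constants that may change from line to line. The regular, limiting and horizon subdifferentials $\hat\partial$, $\partial$, $\partial^\infty$ and the normal cone $N$ are those of [18]. We also use
$$\bar\partial^\infty P(\zeta):=\{\lim_j\alpha_j\lambda^j:\ \alpha_j\downarrow0,\ \zeta^j\to\zeta,\ \lambda^j\in\hat\partial P(\zeta^j)\}.$$
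This set equals $\partial^\infty P(\zeta)$ if $P$ is continuous, and $\{0\}$ if $P$ is locally Lipschitz.

The Moreau envelope is $P_\rho(w)=\min_\zeta\{P(\zeta)+\|w-\zeta\|^2/(2\rho)\}$, and $\operatorname{prox}_{\rho P}(w)$ is the set of minimizers.

**Lemma 1.** *Let $P$ satisfy B1, let $w$ range over a bounded set, and let $0<\rho\le1$. If $\zeta\in\operatorname{prox}_{\rho P}(w)$ and $\lambda=(w-\zeta)/\rho$, then $\lambda\in\hat\partial P(\zeta)$ and $\|w-\zeta\|\le C\sqrt\rho$. If $P$ is Hölder continuous with exponent $\beta\in(0,1)$ on a set containing these points, then*
$$\|\lambda\|\le C\rho^{-\theta},\qquad \theta:=\frac{1-\beta}{2-\beta}<\frac12.\tag{2}$$

*Proof.* The inclusion is Fermat's rule. Both bounds follow from $\|w-\zeta\|^2\le2\rho(P(w)-P(\zeta))$. ∎

We need four standard facts on semialgebraic sets; see [2, Chapter 2] and [8, Chapters 3, 5–7].

- **(S1)** Sets defined from semialgebraic data by first-order formulas are semialgebraic. A semialgebraic set-valued map has a semialgebraic selection on its domain.
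- **(S2)** Given finitely many semialgebraic functions $f_j(\omega,\sigma)$ with a common domain and $\sigma\in\mathbb R$, there is an integer $n_0$ with the following property. For every $\omega$, the domain in $\sigma$ splits into at most $n_0$ points and open intervals. On each interval, every $f_j(\omega,\cdot)$ is $C^1$, has constant sign, and is constant or strictly monotone.
- **(S3)** A continuous semialgebraic function is Hölder continuous on each compact ball.
- **(S4)** A semialgebraic family of sets cuts out at most $CK^{V}$ subsets of any $K$ points, where $C$ and $V$ depend only on the family.

**Lemma 2.** *Let $\nu_K$ be the empirical law of the first $K$ terms of an i.i.d. sequence with law $\nu$, and fix a semialgebraic family of sets. Almost surely there is $C$ such that*
$$\nu_K(\mathcal A)\le2\nu(\mathcal A)+C\,\frac{\log K}{K}$$
*for all $K\ge2$ and all sets $\mathcal A$ of the family.*

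*Proof.* By (S4) and the relative deviation inequality [4, Theorem 5.1], with probability at least $1-\delta$ all these sets satisfy
$$\nu_K(\mathcal A)-\nu(\mathcal A)\le2\sqrt{\nu_K(\mathcal A)\,e_K},\qquad e_K=K^{-1}\log\big(4C(2K)^V/\delta\big).$$
Hence $\nu_K(\mathcal A)\le2\nu(\mathcal A)+4e_K$. Take $\delta=K^{-2}$ and apply the Borel–Cantelli lemma. ∎

The next lemma is the classical purification principle [9]. We use it in the manner of Fatou's lemma in several dimensions [1].

**Lemma 3.** *Let $\nu$ be a probability measure on $\Xi\times\mathbb R^m$ with first marginal $\mu$. Suppose that its conditional law $\nu_\xi$ is a point mass at every atom $\xi$ of $\mu$. Let $f$ be a continuous $\nu$-integrable map into a Euclidean space. Then there is a measurable $z(\cdot)$ such that $(\xi,z(\xi))\in\operatorname{supp}\nu$ almost everywhere, $f(\cdot,z(\cdot))$ is integrable, and $\mathbb E[f(\xi,z(\xi))]=\int f\,d\nu$.*

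*Proof.* Append $\|f\|$ to $f$ as an extra component. At an atom, let $z(\xi)$ be the point carrying $\nu_\xi$.

Now consider the atomless part. In finite dimension, the mean of a law carried by a set lies in the convex hull of that set. Carathéodory's theorem and measurable selection therefore give finitely many measurable weights $a_j\ge0$ with sum one, and measurable $z_j$ with $(\xi,z_j(\xi))\in\operatorname{supp}\nu$, such that
$$\int f(\xi,z)\,d\nu_\xi(z)=\sum_ja_j(\xi)f(\xi,z_j(\xi))\quad\text{a.e.}$$
Split the atomless part into countably many sets on which all $f(\cdot,z_j(\cdot))$ are bounded. By Lyapunov's theorem in the form of [9], each such set has a measurable partition $(\mathcal A_j)$ for which $\sum_j1_{\mathcal A_j}f(\cdot,z_j)$ and $\sum_ja_jf(\cdot,z_j)$ have the same integral over it. Put $z=z_j$ on $\mathcal A_j$. The extra component shows that $f(\cdot,z(\cdot))$ is integrable, so the identities can be summed. ∎

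## 3 Optimality condition for problem (1)

We stack the second-stage maps and their multipliers as
$$(w_\xi(x,y);G_\xi(x,y))=J_\xi y+L_\xi x+g_\xi\in\mathbb R^n,\qquad\Lambda=(\lambda;\pi).$$
The constraint multipliers split into equality and conic parts, $M=(M_e;M_c)$ and $\pi=(\pi_e;\pi_c)$. We write $\nabla G_1M=A^TM_e+B^TM_c$.

**Definition 1 (KKT point).** A point $x^*\in X\cap\mathcal D$ is a KKT point of (1) if there are a measurable policy $y(\cdot)$, an integrable $\Lambda(\cdot)$ and vectors
$$\lambda_1\in\partial P_1(w_1(x^*)),\qquad M\in N_{\mathcal K_1}(G_1(x^*)),\qquad v\in N_{\mathcal D}(x^*)$$
with the following properties. For almost every $\xi$, the pair $(y,\Lambda)=(y(\xi),\Lambda(\xi))$ satisfies
$$\begin{gathered}y\in Y(x^*,\xi),\qquad\lambda\in\partial P_2(w_\xi(x^*,y)),\qquad\pi\in N_{\mathcal K_2}(G_\xi(x^*,y)),\\ \nabla_yq_\xi(x^*,y)+J_\xi^T\Lambda=0.\end{gathered}\tag{3}$$
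Moreover,
$$\nabla c(x^*)+U_1^T\lambda_1+\nabla G_1M+\mathbb E\big[\nabla_xq_\xi(x^*,y(\xi))+L_\xi^T\Lambda(\xi)\big]+v=0.\tag{4}$$

The vector $v$ vanishes if $x^*\in\operatorname{int}\mathcal D$. It represents the singular multipliers of Rockafellar and Wets [17] and is needed even in linear problems. For instance, minimize $x$ over $[0,2]$ subject to $\xi\le y\le x$, with $\xi$ uniform on $[0,1]$. Then $x^*=1$, $\pi=0$ almost everywhere, and $v=-1$. Corollary 2 will show that Definition 1 is a necessary optimality condition.

The qualification conditions at $x^*$ are as follows. The second one refers to a subspace $S\subseteq\mathbb R^n$.

- **B5.** If $\lambda_1\in\bar\partial^\infty P_1(w_1(x^*))$ and $-U_1^T\lambda_1\in N_{X\cap\mathcal D}(x^*)$, then $\lambda_1=0$.
- **B6.** If $\xi\in\Xi$, $y\in Y(x^*,\xi)$, and $\Lambda\in\bar\partial^\infty P_2(w_\xi(x^*,y))\times N_{\mathcal K_2}(G_\xi(x^*,y))$ satisfies $J_\xi^T\Lambda=0$ and $\Pi_S\Lambda=0$, then $\lambda=0$.

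Both hold for locally Lipschitz regularizers. For $S=\{0\}$, B6 is the basic qualification for the regularizer in (1b), scenario by scenario. It becomes weaker as $S$ grows and is void for $S=\mathbb R^n$.

**Lemma 4.** *There are $C,\kappa>0$ such that, for all $x$, $y$ and $\xi\in\Xi$,*
$$\|x\|\le C\big(1+\operatorname{dist}(G_1(x),\mathcal K_1)\big),\qquad\|y\|\le C\big(1+\|x\|+\operatorname{dist}(G_\xi(x,y),\mathcal K_2)\big).$$
*The points $\mathring y_\xi$ can be chosen so that $G_1(\mathring x)$ and $G_\xi(\mathring x,\mathring y_\xi)$ stay in their cones when the conic blocks are perturbed by vectors of norm at most $\kappa$. The set $\mathcal D$ is closed and convex, and $\vartheta$ is lsc in $(x,\xi)$.*

*Proof.* Since $Y(\mathring x,\xi)$ is nonempty and bounded, its recession cone is trivial. Thus the continuous function $\operatorname{dist}((A_{1,\xi}y;W_\xi y),\mathcal K_2)$ has a positive minimum over $\xi\in\Xi$, $\|y\|=1$. Homogeneity gives the bound on $y$, and the bound on $x$ is proved in the same way.

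By the full row rank in B4, each $\mathring y_\xi$ can be corrected continuously so as to satisfy the equations at nearby $\xi'$. It then remains strictly feasible with a locally uniform margin. A finite cover of $\Xi$ gives $\kappa$. The last statement follows from the bound on $y$, lower semicontinuity of the cost, and closedness and convexity of the constraints. ∎

Now let $\mu'$ be a finitely supported law on $\Xi$, with expectation $\mathbb E'$. Second-stage variables are regarded as functions on $\operatorname{supp}\mu'$. Put
$$H_1=\nabla c(x)+U_1^T\lambda_1+\nabla G_1M+\mathbb E'[\nabla_xq_\xi(x,y)+L_\xi^T\Lambda],\qquad H_2(\xi)=\nabla_yq_\xi(x,y)+J_\xi^T\Lambda.$$

**Definition 2.** We call $(x,\zeta_1,\lambda_1,M,y,\zeta,\lambda,\pi)$ a *$\rho$-KKT tuple for $\mu'$ with constant $\eta$* if the following hold with $\varepsilon=\eta\rho$, for all $\xi\in\operatorname{supp}\mu'$ and some $z_1\in\mathcal K_1$, $z=z(\xi)\in\mathcal K_2$:
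$$\begin{aligned}&\zeta_1\in\operatorname{prox}_{\rho P_1}(\zeta_1+\rho\lambda_1),&&\|\zeta_1+\rho\lambda_1-w_1(x)\|\le\varepsilon,\\ &\zeta\in\operatorname{prox}_{\rho P_2}(\zeta+\rho\lambda),&&\|\zeta+\rho\lambda-w_\xi(x,y)\|\le\varepsilon,\end{aligned}\tag{5a}$$
$$M\in N_{\mathcal K_1}(z_1),\quad\|z_1-G_1(x)\|\le\varepsilon,\qquad\pi\in N_{\mathcal K_2}(z),\quad\|z-G_\xi(x,y)\|\le\varepsilon,\tag{5b}$$
$$\|H_1\|\le\varepsilon,\qquad\|H_2(\xi)\|\le\varepsilon.\tag{5c}$$

Projecting $M_e$ onto the range of $A$ affects none of these conditions. We always assume that this has been done.

**Lemma 5.** *For each $Q>0$ there are $C$ and $\varepsilon_0\in(0,1]$, independent of $\mu'$, with the following property. If (5b) holds with $\varepsilon\le\varepsilon_0$, and $\|H_1\|\le Q$ and $\|H_2(\xi)\|\le Q$ for all $\xi$, then*
$$\langle\nabla G_1M,x'-x\rangle\le\varepsilon\|M\|\qquad(x'\in X),\tag{6a}$$
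$$\langle L_\xi^T\Lambda,x'-x\rangle\le C(1+\|x'\|)(1+\|\lambda\|)+\varepsilon\|\Lambda\|\qquad(x'\in\mathcal D),\tag{6b}$$
$$\|M\|+\mathbb E'\|\Lambda\|\le C\big(1+\|\lambda_1\|+\mathbb E'\|\lambda\|\big).\tag{7}$$

*Proof.* By Lemma 4, $x$ and $y$ are bounded, and hence so is $J_\xi^T\Lambda$. Let $y'\in Y(x',\xi)$, and let $e$ satisfy $G_\xi(x',y')+(0;e)\in\mathcal K_2$. By (5b),
$$\langle\pi,G_\xi(x',y')-G_\xi(x,y)\rangle+\langle\pi_c,e\rangle\le\varepsilon\|\pi\|.$$
The first inner product equals
$$\langle L_\xi^T\Lambda,x'-x\rangle+\langle J_\xi^T\Lambda,y'-y\rangle-\langle\lambda,w_\xi(x',y')-w_\xi(x,y)\rangle.$$
Taking $e=0$ gives (6b). The same argument in the first stage gives (6a).

Taking the Slater points of Lemma 4, and $e$ of length $\kappa$ along the conic multiplier, gives
$$\begin{aligned}\kappa\|\pi_c\|&\le\langle L_\xi^T\Lambda,x-\mathring x\rangle+C(1+\|\lambda\|)+\varepsilon\|\Lambda\|,\\ \kappa\|M_c\|&\le\langle\nabla G_1M,x-\mathring x\rangle+\varepsilon\|M\|.\end{aligned}$$
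Average the first inequality and add the second. Since $\|H_1\|\le Q$, we obtain
$$\kappa\big(\|M_c\|+\mathbb E'\|\pi_c\|\big)\le C\big(1+\|\lambda_1\|+\mathbb E'\|\lambda\|\big)+\varepsilon\big(\|M\|+\mathbb E'\|\Lambda\|\big).$$
The bound on $H_2$ and the full row rank of $A_{1,\xi}$ give $\|\pi_e\|\le C(1+\|\lambda\|+\|\pi_c\|)$. The bound on $H_1$ and $M_e\in\operatorname{range}A$ give $\|M_e\|\le C(1+\|\lambda_1\|+\|M_c\|+\mathbb E'\|\Lambda\|)$. Combining these three estimates and absorbing the term with the small factor $\varepsilon$ proves (7). ∎

## 4 Solution method for problem (1)

### 4.1 Successive difference-of-convex method with sampling

Let $\xi^1,\xi^2,\dots$ be i.i.d. with law $\mu$. Fix integers $K_t\to\infty$ and numbers $\rho_t\in(0,1]$ with $\rho_t\downarrow0$. Let $\mu_t$ be the empirical law of $\xi^1,\dots,\xi^{K_t}$, with support $\Xi_t$ and expectation $\mathbb E_t$. Repeated samples count as one scenario with a larger weight.

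The $t$-th outer iteration works with
$$F_t(x,y)=c(x)+P_{1,\rho_t}(w_1(x))+\mathbb E_t\big[q_\xi(x,y)+P_{2,\rho_t}(w_\xi(x,y))\big].$$
Given $(x^l,y^l)$ and proximal points $\zeta_1^l,\zeta^l$ as in Step 1-1 below, define the strongly convex function
$$\begin{aligned}\Theta_l(x,y)={}&c(x)+P_1(\zeta_1^l)+\frac{\|w_1(x)-\zeta_1^l\|^2}{2\rho_t}\\&+\mathbb E_t\Big[q_\xi(x,y)+P_2(\zeta^l)+\frac{\|w_\xi(x,y)-\zeta^l\|^2}{2\rho_t}\Big]+\frac\tau2\Delta_l(x,y),\end{aligned}$$
where $\Delta_l(x,y)=\|x-x^l\|^2+\mathbb E_t\|y-y^l\|^2$. Then
$$\Theta_l\ge F_t+\tfrac\tau2\Delta_l,\qquad\Theta_l(x^l,y^l)=F_t(x^l,y^l).\tag{8}$$
Minimizing $\Theta_l$ under the sampled constraints amounts to solving the two-stage SVI
$$\begin{aligned}&H_1+\tau(x-x^l)=0,&&M=\Pi_{\mathcal K_1^\circ}(M+G_1(x)),\\ &H_2(\xi)+\tau(y-y^l)=0,&&\pi=\Pi_{\mathcal K_2^\circ}(\pi+G_\xi(x,y)),\qquad\xi\in\Xi_t.\end{aligned}\tag{9}$$
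In (9), $\mu'=\mu_t$, $\lambda_1=(w_1(x)-\zeta_1^l)/\rho_t$ and $\lambda=(w_\xi(x,y)-\zeta^l)/\rho_t$.

**Algorithm 1 (SDC-PHM with sampling).**

- **Step 0.** Choose $\tau,\eta_1,\eta_2>0$ and a starting point. Set $t=0$.
- **Step 1.** Start from the current point, assigning any value of $y$ to new scenarios. Set $l=0$.
  - **Step 1-1.** Choose $\zeta_1^l\in\operatorname{prox}_{\rho_tP_1}(w_1(x^l))$ and $\zeta^l(\xi)\in\operatorname{prox}_{\rho_tP_2}(w_\xi(x^l,y^l(\xi)))$, $\xi\in\Xi_t$.
  - **Step 1-2.** Run PHM on (9) until every equation has a residual of norm at most $\epsilon_l=\eta_1\rho_t/(l+1)^2$. Call the primal part $(x^{l+1},y^{l+1})$.
  - **Step 1-3.** If $\|x^{l+1}-x^l\|$ or some $\|y^{l+1}(\xi)-y^l(\xi)\|$ exceeds $\eta_2\rho_t^2$, increase $l$ and return to Step 1-1.
- **Step 2.** Output the last point as $(x^t,y^t)$, increase $t$ and return to Step 1.

The subproblems are those of [22]. Apart from the growing sample and the warm start, there are two changes. The tests are made scenario by scenario, and a summable tolerance replaces the test on function values.

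### 4.2 Theoretical guarantee for convergence

**Theorem 1.** *Each outer iteration of Algorithm 1 ends after finitely many PHM steps. Its output is part of a $\rho_t$-KKT tuple for $\mu_t$, with a constant $\eta$ independent of $t$.*

*Proof.* The SVI (9) is continuous and monotone, because it is the saddle-point system of a convex program with affine conic constraints. It has a solution by B3 and B4. PHM therefore converges to a solution [16], and Step 1-2 is finite.

Replace $M$ and $\pi$ by the projections appearing in (9). By Moreau's decomposition, (5b) then holds with $\varepsilon=\epsilon_l$. The two stationarity equations hold up to $C\epsilon_l$, with $C$ independent of $t$.

Fix $t$ and suppose that the inner loop is infinite. The iterates are bounded by Lemma 4. So are $\lambda_1$ and $\lambda$, since $\rho_t$ is fixed. By (7), $M$ and $\pi$ are bounded for large $l$. The constraint values at $(x^l,y^l)$ lie within $\epsilon_{l-1}$ of the cones, so
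$$\langle M,G_1(x^l)-G_1(x^{l+1})\rangle+\mathbb E_t\langle\pi,G_\xi(x^l,y^l)-G_\xi(x^{l+1},y^{l+1})\rangle\le C\epsilon_{l-1}.$$
The gradient inequality for $\Theta_l$ at $(x^{l+1},y^{l+1})$ now gives $\Theta_l(x^{l+1},y^{l+1})\le\Theta_l(x^l,y^l)+C\epsilon_{l-1}$. By (8),
$$F_t(x^{l+1},y^{l+1})+\tfrac\tau2\Delta_l(x^{l+1},y^{l+1})\le F_t(x^l,y^l)+C\epsilon_{l-1}.$$
Summing over $l$ shows that the steps tend to zero. As $\Xi_t$ is finite, this contradicts Step 1-3.

On exit, take $\zeta_1=\zeta_1^l$, $\zeta=\zeta^l$, $\lambda_1=(w_1(x^l)-\zeta_1)/\rho_t$ and $\lambda=(w_\xi(x^l,y^l)-\zeta)/\rho_t$. These multipliers differ from those in (9) by at most $C\eta_2\rho_t$, with $C$ independent of $t$. Hence (5a)–(5c) hold. ∎

For convergence we use two further assumptions. The first replaces continuity.

- **B7.** For $P\in\{P_1,P_2\}$: if $\zeta^j\to\zeta$, $\lambda^j\in\hat\partial P(\zeta^j)$ and $\lambda^j\to\lambda$, then $\lambda\in\partial P(\zeta)$.
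- **B8.** $S$ contains the range of every $L_\xi$. Conditionally on $\omega=(J_\xi,L_\xi,g_\xi-\Pi_Sg_\xi)$, the vector $\Pi_Sg_\xi$ has a Lebesgue density on $S$ bounded by a constant $\bar d$.

Continuous functions satisfy B7. So do the $\ell_0$-norm and the rank. Indeed, their regular subdifferentials are
$$\{\lambda:\lambda_j\zeta_j=0\text{ for all }j\}\quad\text{and}\quad\{\lambda:\zeta^T\lambda=0,\ \lambda\zeta^T=0\}$$
(see [11]), and these maps have closed graphs. For both functions, $\bar\partial^\infty=\partial^\infty$. Assumption B7 passes to separable sums [18, Proposition 10.5]. Assumption B8 says that the data are noisy in every direction in which $x$ can move them.

We distinguish two regimes.

- **Regime (a).** $S=\{0\}$. Nothing more is asked of $\mu$, $P_2$ or $K_t$.
- **Regime (b).** B8 holds, $P_2$ is continuous and semialgebraic, $C_2$ is semialgebraic, and
$$\inf_tK_t\sqrt{\rho_t}>0.\tag{10}$$
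If $P_2$ is Hölder on bounded sets with a rational exponent $\beta\in(0,1)$, then (10) may be replaced by the following condition, with $\theta$ as in (2):
$$\rho_t^{-\theta}\,\frac{\log K_t}{K_t}\to0.\tag{11}$$

Nonnegative, second-order and semidefinite cones, and their products, are semialgebraic. The functions $c$, $q_\xi$ and $P_1$ need not be.

In regime (b) the second-stage multipliers can be unbounded, and the next lemma controls them. Put $\varphi(\zeta;z)=P_2(\zeta)$ if $z\in\mathcal K_2$, and $\varphi(\zeta;z)=+\infty$ otherwise. For an integer $Q\ge1$ and a rational $\alpha>1$, let $\mathcal Z(J,g)$ be the set of triples $(y,p,\Lambda)$ with
$$\max\{\|J\|,\|g\|,\|y\|,\|J^T\Lambda\|\}\le Q,\quad\Lambda\in\hat\partial\varphi(p),\quad(1+\|\Lambda\|)^\alpha\|p-Jy-g\|\le Q.\tag{12}$$
Define
$$\Gamma(J,g):=\sup\{\|\Pi_S\Lambda\|:\ (y,p,\Lambda)\in\mathcal Z(J,g)\}\in[0,\infty],\qquad\sup\emptyset:=0.$$
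The proof integrates along a semialgebraic selection, a device familiar from the proofs of Łojasiewicz inequalities and Sard theorems in [3, 10].

**Lemma 6 (Integrable majorant).** *If $P_2$ and $C_2$ are semialgebraic and $S\ne\{0\}$, then*
$$\sup_{J,g}\int_S\Gamma(J,g+s)\,ds<\infty.$$

*Proof.* For a unit vector $e$, define $\Gamma_e$ like $\Gamma$, with $|\langle e,\Lambda\rangle|$ in place of $\|\Pi_S\Lambda\|$. These functions are Borel by (S1), and they vanish when $\|g\|>Q$. Also $\Gamma\le\sum_j\Gamma_{e_j}$ for an orthonormal basis $(e_j)$ of $S$. By Fubini's theorem it suffices to bound $\int_{\mathbb R}\Gamma_e(J,g+\sigma e)\,d\sigma$ uniformly in $(J,g)$.

Let $R>0$. Whenever $\mathcal Z(J,g+\sigma e)$ is nonempty, choose $(y,p,\Lambda)$ in it with
$$|\langle e,\Lambda\rangle|\ge\tfrac12\min\{R,\Gamma_e(J,g+\sigma e)\}.$$
By (S1) this choice can be made semialgebraic in $(J,g,R,\sigma)$. Put $\delta=p-Jy-g-\sigma e$. Apply (S2) to $\varphi(p)$, $\langle e,\Lambda\rangle$ and the coordinates of $y$, $\delta$ and $\Lambda$. Up to finitely many points, the relevant $\sigma$ form at most $n_0$ open intervals, where $n_0$ does not depend on $(J,g,R)$.

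Fix one interval, and let a prime denote $d/d\sigma$. The inequality defining $\Lambda\in\hat\partial\varphi(p)$, applied on both sides of $\sigma$, gives $(\varphi\circ p)'=\langle\Lambda,p'\rangle$. Since $p'=Jy'+e+\delta'$,
$$\langle e,\Lambda\rangle=(\varphi\circ p)'-\langle J^T\Lambda,y'\rangle-\langle\Lambda,\delta'\rangle.\tag{13}$$
We integrate the three terms over a compact subinterval.

By (12), $p$ stays in a fixed bounded subset of $\operatorname{dom}\varphi$. The integral of the first term is therefore bounded, by B1. Each coordinate of $y$ is monotone with values in $[-Q,Q]$, so the second integral is at most $2Q^2\dim y$ in absolute value.

For the third term, (12) gives $|\delta_j|\le Q$, and $\|\Lambda\|\le(Q/|\delta_j|)^{1/\alpha}$ wherever $\delta_j\ne0$. A constant coordinate $\delta_j$ contributes nothing. For a strictly monotone one, a change of variables gives
$$\int\|\Lambda\|\,|\delta_j'|\,d\sigma\le\int_{-Q}^{Q}\Big(\frac Q{|r|}\Big)^{1/\alpha}dr<\infty,$$
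because $\alpha>1$.

Since $\langle e,\Lambda\rangle$ has constant sign, (13) bounds $\int|\langle e,\Lambda\rangle|\,d\sigma$ on the interval by a constant $C$ independent of $(J,g,R)$. Thus
$$\int_{\mathbb R}\min\{R,\Gamma_e(J,g+\sigma e)\}\,d\sigma\le2n_0C.$$
Let $R\to\infty$. ∎

Let $\Omega_0$ be the event on which the following hold.

- $\mu_t\to\mu$ weakly, and $\mu_t(\{\xi\})\to\mu(\{\xi\})$ at every atom of $\mu$.
- In regime (b), for each pair $(Q,\alpha)$, Lemma 2 holds for the random vector $(J_\xi,L_\xi,g_\xi)$ and the family of sets $\{(J,L,g):\Gamma(J,g+Lx)>r\}$ indexed by $(x,r)$.

These families are semialgebraic by (S1), and there are countably many of them. Hence $\Omega_0$ has probability one. It does not depend on the algorithm.

The next lemma says that, on average, large multipliers can come only from the constraints.

**Lemma 7.** *Consider either regime and a sample in $\Omega_0$. Take $\rho_t$-KKT tuples for $\mu_t$ with a common constant $\eta$. Suppose that $x^t\to x^*$ along a subsequence $\mathcal T$ and that B6 holds at $x^*$. For $\gamma>0$ put $\Xi_t^\gamma=\{\xi\in\Xi_t:\|\lambda^t(\xi)\|\ge\gamma\|\Lambda^t(\xi)\|\}$. Then*
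$$\lim_{R\to\infty}\ \limsup_{t\in\mathcal T}\ \mathbb E_t\big[\|\Lambda^t\|;\ \Xi_t^\gamma\cap\{\|\Lambda^t\|>R\}\big]=0.\tag{14}$$

*Proof.* By Lemma 4 and (5c), the vectors $x^t$, $y^t(\xi)$ and $J_\xi^T\Lambda^t(\xi)$ are uniformly bounded. By Lemma 1 and (5a),
$$\|\zeta_1^t-w_1(x^t)\|+\max_{\xi\in\Xi_t}\|\zeta^t(\xi)-w_\xi(x^t,y^t(\xi))\|\to0.\tag{15}$$
We first claim that there is $C_\gamma$ with
$$\|\Lambda^t(\xi)\|\le C_\gamma\big(1+\|\Pi_S\Lambda^t(\xi)\|\big)\qquad(t\in\mathcal T,\ \xi\in\Xi_t^\gamma).\tag{16}$$
Otherwise there are $t_j\to\infty$ in $\mathcal T$ and $\xi_j\in\Xi_{t_j}^\gamma$ whose multipliers satisfy $\|\Lambda_j\|>j(1+\|\Pi_S\Lambda_j\|)$. Passing to a subsequence, we have $\xi_j\to\xi$, $y^{t_j}(\xi_j)\to y\in Y(x^*,\xi)$ and $\Lambda_j/\|\Lambda_j\|\to\tilde\Lambda=(\tilde\lambda;\tilde\pi)$. Then $J_\xi^T\tilde\Lambda=0$, $\Pi_S\tilde\Lambda=0$ and $\|\tilde\lambda\|\ge\gamma$. Moreover, $\tilde\lambda\in\bar\partial^\infty P_2(w_\xi(x^*,y))$ by (15), and $\tilde\pi\in N_{\mathcal K_2}(G_\xi(x^*,y))$ by (5b). This contradicts B6.

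If $S=\{0\}$, (16) proves the lemma. Now consider regime (b) with $S\ne\{0\}$. All arguments and values of the proximal mappings lie in one ball. Under (10), fact (S3) provides a rational Hölder exponent $\beta\in(0,1)$ on this ball, and $\rho_t^{-\theta}\le CK_t^{2\theta}$ with $2\theta<1$. So (2) and (11) hold under either form of the hypothesis.

Let $\xi\in\Xi_t^\gamma$ and $p=(\zeta^t(\xi);z^t(\xi))$. Then $\Lambda^t(\xi)\in\hat\partial\varphi(p)$. By (2), (5a) and (5b),
$$1+\|\Lambda^t(\xi)\|\le R_t:=C\rho_t^{-\theta},\qquad\|p-J_\xi y^t-L_\xi x^t-g_\xi\|\le\rho_t\|\lambda^t\|+2\eta\rho_t\le C\rho_t^{1-\theta},$$
where $C$ depends on $\gamma$. Choose $\alpha=(1-\theta)/\theta$, which is rational and larger than one. The powers of $\rho_t$ in the last condition of (12) then cancel. Hence, for one sufficiently large $Q$ and all $t$,
$$f_t(\xi):=\|\Pi_S\Lambda^t(\xi)\|\,1_{\Xi_t^\gamma}(\xi)\le\min\{\Gamma^{x^t}(\xi),R_t\},\qquad\Gamma^x(\xi):=\Gamma(J_\xi,g_\xi+L_\xi x).$$

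Given $\omega$, the vector $L_\xi x$ is a fixed translation within $S$. By B8, for every $x$,
$$\mathbb E[\Gamma^x;\Gamma^x>R]\le\psi(R):=\bar d\ \mathbb E\int_S\big(\Gamma1_{\{\Gamma>R\}}\big)(J_\xi,\,g_\xi-\Pi_Sg_\xi+s)\,ds.$$
By Lemma 6, the inner integral is uniformly bounded and tends to zero for each $\xi$. Thus $\psi(R)\to0$ by dominated convergence.

If $R\ge R_t$, then $\mathbb E_t[f_t;f_t>R]=0$. If $R<R_t$, Lemma 2 gives
$$\begin{aligned}\mathbb E_t[f_t;f_t>R]&\le R\,\mu_t(\Gamma^{x^t}>R)+\int_R^{R_t}\mu_t(\Gamma^{x^t}>r)\,dr\\&\le2\psi(R)+CR_t\frac{\log K_t}{K_t}.\end{aligned}$$
The last term tends to zero by (11). Together with (16), this proves (14). ∎

**Theorem 2 (Convergence for general distributions).** *Assume B7, and consider regime (a) or (b). With probability one, the following holds for every sequence of $\rho_t$-KKT tuples for $\mu_t$ with a common constant, and in particular for Algorithm 1.*

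1. *The sequence $\{x^t\}$ is bounded, and its accumulation points lie in $X\cap\mathcal D$.*
2. *Every accumulation point $x^*$ at which B5 and B6 hold is a KKT point of (1).*
3. *If $P_1$ and $P_2$ are continuous, the policy in part 2 can be chosen so that the total expected cost of $(x^*,y(\cdot))$ is a subsequential limit of the total costs of $(x^t,y^t)$ under $\mu_t$.*

*Proof.* Fix a sample in $\Omega_0$. Lemma 4 shows that $x^t$ and $y^t$ are bounded. Let $x^t\to x^*$ along $\mathcal T$. All limits below are taken along $\mathcal T$, which we thin out when needed.

By (5b), $x^*\in X$. By weak convergence, every $\xi\in\Xi$ is a limit of points $\xi_t\in\Xi_t$. Any accumulation point of $y^t(\xi_t)$ lies in $Y(x^*,\xi)$. Hence $x^*\in\mathcal D$, which proves part 1. From now on assume B5 and B6 at $x^*$.

*Step 1: the multipliers are bounded in mean.* By (14), for each $\gamma>0$ there is $C_\gamma$ such that
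$$\mathbb E_t\|\lambda^t\|\le\gamma\,\mathbb E_t\|\Lambda^t\|+C_\gamma\tag{17}$$
for large $t$. Inserting this in (7) with a small $\gamma$ gives
$$\|M^t\|+\mathbb E_t\|\Lambda^t\|\le C(1+\|\lambda_1^t\|).\tag{18}$$
Suppose that $\|\lambda_1^t\|\to\infty$ and $\lambda_1^t/\|\lambda_1^t\|\to\tilde\lambda_1$. By (15), $\tilde\lambda_1$ is a unit vector in $\bar\partial^\infty P_1(w_1(x^*))$. Since $\gamma$ is arbitrary, (17) and (18) give $\mathbb E_t\|\lambda^t\|=o(\|\lambda_1^t\|)$. For $x'\in X\cap\mathcal D$, conditions (5c), (6a) and (6b) then yield
$$\langle-U_1^T\lambda_1^t,x'-x^t\rangle\le C(1+\mathbb E_t\|\lambda^t\|)+\eta\rho_t\big(\|M^t\|+\mathbb E_t\|\Lambda^t\|\big)=o(\|\lambda_1^t\|).$$
So $-U_1^T\tilde\lambda_1\in N_{X\cap\mathcal D}(x^*)$, contrary to B5.

Therefore $\lambda_1^t$, $M^t$ and $\mathbb E_t\|\Lambda^t\|$ are bounded. We may assume that
$$\lambda_1^t\to\lambda_1,\qquad M^t\to M,\qquad\mathbb E_t[L_\xi^T\Lambda^t]\to\bar v.$$
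By B7, (15) and (5b), $\lambda_1\in\partial P_1(w_1(x^*))$ and $M\in N_{\mathcal K_1}(G_1(x^*))$.

*Step 2: a randomized limit policy.* Let $\nu^t$ be the law of $(\xi,y^t(\xi),\Lambda^t(\xi))$ under $\mu_t$. By Step 1 these laws are tight, so we may assume that $\nu^t\to\nu$ weakly. The first marginal of $\nu$ is $\mu$, and $\int\|\Lambda\|\,d\nu<\infty$.

Every point of $\operatorname{supp}\nu$ is a limit of points of $\operatorname{supp}\nu^t$. By (5), (15) and B7, every such point satisfies (3).

Let $\xi_0$ be an atom of $\mu$. Then $\Lambda^t(\xi_0)$ is bounded, because $\mu_t(\{\xi_0\})\|\Lambda^t(\xi_0)\|\le\mathbb E_t\|\Lambda^t\|$. By a diagonal argument we may assume that $(\xi_0,y^t(\xi_0),\Lambda^t(\xi_0))$ converges for every atom. By the portmanteau theorem, its limit has $\nu$-mass at least $\mu(\{\xi_0\})$. Hence $\nu_{\xi_0}$ is a point mass.

*Step 3: the lost mass is normal to $\mathcal D$.* Put $v=\bar v-\int L_\xi^T\Lambda\,d\nu$. Let $\chi_R:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,R]$ and to $1$ on $[R+1,\infty)$. Weak convergence, applied to the bounded function $(1-\chi_R(\|\Lambda\|))L_\xi^T\Lambda$, and dominated convergence give
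$$v=\lim_{R\to\infty}\lim_t\ \mathbb E_t\big[\chi_R(\|\Lambda^t\|)L_\xi^T\Lambda^t\big].$$
Fix $x'\in\mathcal D$ and $\gamma>0$. By (6b), with a constant $C$ depending on $x'$ but not on $\gamma$ or $R$,
$$\begin{aligned}\mathbb E_t\big[\chi_R(\|\Lambda^t\|)\langle L_\xi^T\Lambda^t,x'-x^t\rangle\big]\le{}&C\big(R^{-1}+\gamma+\rho_t\big)\,\mathbb E_t\|\Lambda^t\|\\&+C\,\mathbb E_t\big[\|\Lambda^t\|;\ \Xi_t^\gamma\cap\{\|\Lambda^t\|>R\}\big].\end{aligned}$$
Let $t\to\infty$, then $R\to\infty$ using (14), and finally $\gamma\to0$. We obtain $\langle v,x'-x^*\rangle\le0$. Thus $v\in N_{\mathcal D}(x^*)$.

*Step 4: removing the randomization.* Passing to the limit in $\|H_1\|\le\eta\rho_t$ gives
$$\nabla c(x^*)+U_1^T\lambda_1+\nabla G_1M+\int\big(\nabla_xq_\xi(x^*,y)+L_\xi^T\Lambda\big)\,d\nu+v=0.$$
Apply Lemma 3 with $f=(\nabla_xq_\xi(x^*,y)+L_\xi^T\Lambda;\ \|\Lambda\|)$. It provides a measurable $y(\cdot)$ and an integrable $\Lambda(\cdot)$ satisfying (3) and (4). This proves part 2.

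For part 3, append the continuous component $q_\xi(x^*,y)+P_2(w_\xi(x^*,y))$ to $f$. Its $\nu$-integral is the limit of the sampled second-stage costs. ∎

### 4.3 Consequences and extensions

We first recover and strengthen the result for finitely many scenarios. In [22] that problem is written as the minimization of $\hat f(\mathbf x)+P(\mathcal U(\mathbf x))$ over a compact set $\Phi$ with a Slater point. Here $\mathbf x$ collects all variables, $\mathcal U$ is affine, and $P=P_1+\sum_ip_iP_{\xi_i}$ is a separable sum.

**Corollary 1.** *In the setting of [22], let $P$ be bounded on bounded sets and have the property in B7. Let $\mathbf x^*$ be an accumulation point of [22, Algorithm 1] such that*
$$\lambda\in\bar\partial^\infty P(\mathcal U(\mathbf x^*)),\quad-\nabla\mathcal U\,\lambda\in N_\Phi(\mathbf x^*)\quad\Longrightarrow\quad\lambda=0.$$
*Then $\mathbf x^*$ is a KKT point in the sense of [22].*

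*Proof.* Regard the whole problem as (1a), with the trivial second stage $y=0$ at zero cost. Then $\mathcal D$ is the whole space and $v=0$. Multiply the $i$-th block of $\mathcal U$ by $\sqrt{p_i}$, and replace $p_iP_{\xi_i}$ by $p_iP_{\xi_i}(\cdot/\sqrt{p_i})$. This changes neither the objective, nor the KKT points, nor the hypotheses. It turns the blockwise proximal steps of [22] into one proximal step with parameter $\rho_t$.

The outer iterates of [22] have natural residual $O(\rho_t)$ and last step $O(\rho_t^2)$. As in the proof of Theorem 1, they give $\rho_t$-KKT tuples. Apply Theorem 2 in regime (a). ∎

For continuous $P$, the displayed condition is exactly A7 together with A11. So Corollary 1 contains [22, Theorem 5].

**Corollary 2.** *Let $P_1$ and $P_2$ be continuous, and let the data satisfy the hypotheses of regime (a) or (b). Every local minimizer $\bar x$ of (1a) at which B5 and B6 hold is a KKT point, with a policy that solves (1b) almost everywhere.*

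*Proof.* The objective $F$ of (1a) is bounded on $X\cap\mathcal D$. After adding a large multiple of $\|x-\bar x\|^2$ to $c$, we may assume that $\bar x$ is its unique global minimizer. This leaves the KKT conditions at $\bar x$ unchanged.

Take $K_t=t$ and $\rho_t=t^{-2}$ for $t\ge1$. Let $(x^t,y^t)$ minimize $F_t$ under the sampled constraints. By (8), it also minimizes the convex model built at $(x^t,y^t)$. Hence, by B4, it is part of a $\rho_t$-KKT tuple.

The envelopes converge uniformly on bounded sets. Comparison with $\bar x$ and the law of large numbers show that, almost surely, the sampled total cost of $(x^t,y^t)$ is at most $F(\bar x)+o(1)$. Along a subsequence with $x^t\to x^*$, its lower limit is at least $F(x^*)$, because $\vartheta$ is lsc and $\mu_t\to\mu$ weakly. Thus $x^t\to\bar x$.

By Theorem 2, $\bar x$ is a KKT point with a feasible policy of total cost at most $F(\bar x)$. Such a policy is optimal almost everywhere. ∎

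**Observations.**

(I) The proof of Theorem 2 ties the policy to the computation. For almost every $\xi$, the triple $(\xi,y(\xi),\Lambda(\xi))$ is a limit of computed triples. We do not claim that the computed policies converge.

(II) In regime (a), only the first property of $\Omega_0$ is used. Any finitely supported laws on $\Xi$ with that property may replace Monte Carlo sampling.

(III) Finitely many scenarios of known probability can be moved into the first stage, as in Corollary 1. Then B8 is needed only for the remaining part of the distribution.

## 5 A sparse recourse model and sharpness of the theorem

Consider the second stage
$$\min_y\ q_\xi(x,y)+\sum_j|y_j|^p\quad\text{s.t.}\quad A_{1,\xi}y+A_{2,\xi}x=d_\xi,\quad W_\xi y+T_\xi x-h_\xi\in-C_2,$$
with $p\in(0,1)$ rational and $C_2$ semialgebraic. Suppose that $(d_\xi;h_\xi)$ has a uniformly bounded density conditionally on the matrices. Let $S$ be the subspace of constraint coordinates. Then B8 holds.

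Condition B6 holds automatically: $\Pi_S\Lambda=0$ means $\pi=0$, and then $J_\xi^T\Lambda=\lambda$. So Theorem 2 applies under (11), with $\theta=(1-p)/(2-p)$. If $P_1$ is locally Lipschitz, then almost surely every accumulation point is a KKT point.

A one-dimensional instance shows that the sample size matters:
$$\min_{0\le x\le1}\ 2x+\mathbb E\min_y\{|y|^p:\ y=x-\xi\},\qquad\xi\text{ uniform on }[0,1].\tag{19}$$
Here (3) forces $L_\xi^T\Lambda=\lambda=p|x-\xi|^{p-1}\operatorname{sgn}(x-\xi)$ almost everywhere. Since
$$2+\mathbb E\lambda=2+x^p-(1-x)^p\ge1,$$
the only KKT point is $x=0$. On the other hand, the subdifferential of $|\cdot|^p$ at zero is $\mathbb R$. Every sample point is therefore a KKT point of the sampled problem, and these points become dense in $[0,1]$.

**Proposition 1.** *Fix $p$, $\tau$ and $\eta_2$. Run Algorithm 1 on (19) from $x=1/2$, solving subproblems exactly and initializing each scenario by $y=x-\xi$. There are $\gamma,\rho_0>0$ such that, for*
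$$\rho_t=2^{-t}\rho_0,\qquad K_t=\lceil\gamma\rho_t^{-\theta}\rceil,$$
*the iterates converge with positive probability to a point that is not a KKT point.*

*Hence (11) is sharp up to its logarithm, and the exponent $1/2$ in (10) cannot be lowered.*

*Proof.* We first record two properties of $\zeta\in\operatorname{prox}_{\rho|\cdot|^p}(w)$, which lies between $0$ and $w$. If $\zeta\ne0$, comparison with $0$ gives $\rho<|w||\zeta|^{1-p}\le|w|^{2-p}$. For $w\neq0$, comparison with $w$ gives
$$\frac{(w-\zeta)^2}{2\rho}\le|w|^p-|\zeta|^p\le|w|^{p-1}|w-\zeta|.$$
Consequently,
$$\zeta=0\ \text{ if }|w|\le\rho^{1-\theta},\qquad\frac{|w-\zeta|}{\rho}\le2|w|^{p-1}.\tag{20}$$

Put $r_t=\rho_t^{1-\theta}$, $Q_0=2+32/p$, $Q_1=Q_0+\eta_2(2+2\tau)$ and $\gamma=1/(4Q_1)$. Take $\rho_0\le1$ so small that
$$\gamma\rho_0^{-\theta}\ge1,\qquad r_0\le\tfrac18,\qquad8\gamma\sum_t\rho_t^{1-2\theta}\le\tfrac14.$$
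Then $K_t\le2\gamma\rho_t^{-\theta}$, and so
$$K_t\rho_tQ_1\le r_t/2\le r_{t+1}.\tag{21}$$

Consider the event that $|\xi^1-\frac12|\le r_0$ and, for all $t$,
$$\min_{2\le i\le K_t}|\xi^i-\xi^1|\ge2r_t,\qquad\frac1{K_t}\sum_{i=2}^{K_t}|\xi^i-\xi^1|^{p-1}\le\frac8p.\tag{22}$$
Given $\xi^1$, the first condition fails for some $t$ with probability at most $\sum_t4K_tr_t\le1/4$. The summands in the second have mean at most $2/p$. By the maximal inequality for averages of i.i.d. nonnegative variables, it fails for some $t$ with probability at most $1/4$. The event therefore has probability at least $r_0$. We work on this event.

Write $d=x-\xi^1$, and suppose that an inner iterate at stage $t$ satisfies $|d|\le r_t$. By (20), the first sample has multiplier $d/\rho_t$. For $i\ge2$ we have $|x-\xi^i|\ge|\xi^i-\xi^1|/2$. Hence (20) and (22) show that
$$\phi:=2+\frac1{K_t}\sum_{i=2}^{K_t}\frac{x-\xi^i-\zeta(\xi^i)}{\rho_t}$$
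satisfies $|\phi|\le Q_0$. After eliminating $y=x-\xi$, the unconstrained minimizer of $\Theta_l$ is given by
$$d^+=\Big(1-\frac{\kappa_t}{K_t}\Big)d-\frac{\kappa_t}{K_t}\,K_t\rho_t\phi,\qquad\kappa_t=\frac1{1+2\tau\rho_t}.$$
By (21) this is a convex combination of numbers in $[-r_t,r_t]$. Thus $|d^+|\le r_t$, and the bounds $0\le x\le1$ are inactive.

On exit, $|d^+-d|\le\eta_2\rho_t^2$. The last display then gives $|d|\le K_t\rho_t(Q_0+\eta_2(1+2\tau))$, so that
$$|d^+|\le K_t\rho_tQ_1\le r_{t+1}.$$
By induction, $x^t\to\xi^1\ge3/8$, which is not a KKT point. Finally, $\theta\to1/2$ as $p\to0$. ∎

The structural hypotheses of regime (b) are needed as well.

**Proposition 2.** *Theorem 2 and Corollary 2 fail in regime (b) if one drops continuity of $P_2$, semialgebraicity of $P_2$, or boundedness of the density.*

*Proof.* In each example $X=[-1,1]$, $c(x)=x^2/2$, $P_1=0$, and the second stage minimizes $P_2(y)$ subject to $y=x-\xi$. With $S$ as above, B1–B7 hold.

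For the first two claims, let $\xi$ be uniform on $[-2,2]$. Let $P_2$ be either the step function $1_{(0,\infty)}$ or the Cantor function, extended by constants outside $[0,1]$. In both cases $\mathbb E P_2(x-\xi)$ has slope $1/4$ on $X$, so the unique minimizer is $-1/4$. But $P_2$ is locally constant outside a null set. Hence $\lambda=0$ almost everywhere, and the only KKT point is $0$.

For the third claim, let $P_2(y)=|y|^{1/2}$, and let $\xi$ have density $\frac14|\xi|^{-1/2}$ on $[-1,1]$. For every $r$, the probability of $|x-\xi|>r$ is smallest at $x=0$, so $0$ is the unique minimizer. There (3) forces $|\lambda(\xi)|=\frac12|\xi|^{-1/2}$, which is not integrable.

Thus Corollary 2 fails in all three examples. In the two continuous ones, its proof gives $\rho_t$-KKT tuples whose first-stage parts converge to the minimizer, so Theorem 2 fails too.

For the step function and $\rho\le1/2$, the function $\mathbb E P_{2,\rho}(x-\xi)$ also has slope $1/4$ on $X$. Apply the uniform law of large numbers for each $\rho_t$, and then the Borel–Cantelli lemma. If $K_t$ grows fast enough, the minimizers of $F_t$ converge almost surely to $-1/4$, and Theorem 2 fails again. ∎

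## 6 Conclusions

The convergence theorem for SDC holds for arbitrary compactly supported distributions, for second-stage costs that involve the first-stage decision, and for discontinuous regularizers such as the $\ell_0$-norm and the rank of affine maps. For continuous semialgebraic regularizers, noise in the right-hand side can replace the scenario-wise basic qualification. The Moreau parameter then has a statistical role: keeping $\rho_t$ at least of order $K_t^{-2}$ prevents single samples from trapping the iterates, and this order is optimal.

Discontinuous second-stage regularizers that violate the scenario-wise qualification remain outside the theorem. By Proposition 2, they require a different optimality condition.
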